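# One Aggregate Statistic Identifies Generic Logit Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a game can be identified without observing its players. We consider finite games with logit responses and payoffs polynomial in a context. We observe the expected value of one statistic of play, such as the probability that a bill passes, on a set of contexts of positive measure. Suppose that every player affects the statistic, directly or through others, and that the equilibrium log-odds satisfy no rational linear relation, which is a generic condition. Then the statistic determines the number of players, their action sets, all payoff differences, and the rule defining the statistic, up to renaming. Uniqueness holds among all such games, and among all games of no larger size. In particular, almost every normal-form game is determined in this sense by how the probability of one action of one player varies with the rationality parameter.

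For games with generic linear types we prove two further results, under mild conditions on who influences whom. Identification also holds when play stops after an unknown number of rounds. For monotone voting rules without dummy players and contexts of dimension at least two, one piece of one level set of the statistic suffices. We do not give efficient algorithms or sample complexity bounds.

## 1 Introduction

Games can serve as prediction models: a context sets the payoffs, and the predicted outcome is drawn from an equilibrium [1, 2]. The fitted payoffs are then read as statements about who influences whom. This reading is justified only if the data determine the game. They need not do so under pure Nash equilibrium, where different games can have the same equilibria [3].

Previous guarantees for mixed strategies rely on detailed observations. Garg and Jaakkola [1] introduced latent aggregative games (LAGs) and proved that their interaction graph can be recovered. Their theorem assumes one round of play, binary actions, known type parameters, an incoherence condition, and a record of every player's action. Their experiments use five rounds, three actions, learned types, and a subset of the members of the United Nations. Standard econometric results also observe every player, and use covariates that enter only one player's payoff [4, 5]. Work on inverse entropy-regularized games observes both players of a zero-sum game [6]. Partial observation has been studied for two non-interacting binary choices [7]. Yet many bodies publish only their decisions, and the people who influence a vote need not cast one.

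We address this setting for general finite games under logit equilibrium [8]. One scalar function of the context determines the whole game, provided every player is connected to that function and a generic non-resonance condition holds (Theorem 1). The context may be a single number. The interactions may be arbitrarily strong, and the equilibrium may be selected by any function of the context. The number of players and the rule that aggregates their actions are both unknown. To our knowledge, no earlier result identifies the payoffs of unobserved players in general finite games.

The closest earlier results concern neural networks. Fefferman [9] showed that a generic feedforward tanh network is determined by its output. Vlačić and Bölcskei [10] removed the genericity, and Albertini and Sontag [11] treated recurrent networks driven by input signals. A binary LAG run for finitely many rounds is a feedforward tanh network, so that special case of our Theorem 4 is close to [10]. A general equilibrium is different. It is defined implicitly, it has no layers to peel off, and its payoffs multiply the strategies of several players.

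The key step is to replace analytic continuation by Ax's theorem on the exponential function [12]. A transcendence degree count, of a kind familiar in exponential algebra [13], shows that equilibrium probabilities behave like independent variables. The observed statistic becomes a rational function of these variables, and its denominator lists the players that it involves. Its numerator carries enough information to recover a voting game from a decision boundary alone (Theorem 5).

Finally, we show that finitely many contexts suffice, and that one bit per context permits consistent estimation when equilibria are unique (Theorem 6). All our results use the logit form. Some such restriction is needed, because quantal response with unrestricted shocks can explain any behavior in a given game [14].

## 2 Strategic prediction with hidden players

A *game* $G$ has three components:

- (a) players $i\in[n]$ with action sets $A_i=\{0,\dots,m_i-1\}$, where $m_i\ge2$;
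- (b) payoffs $u_i(a,x)$ for each action profile $a$, polynomial in the context $x\in\mathbb R^d$;
- (c) an *outcome rule* $\varphi(a,x)$, also polynomial in $x$.

For example, $\varphi$ may indicate that a majority votes yes, or that player 1 takes action 1. We extend $u_i$ and $\varphi$ to mixed profiles $\sigma$ by taking expectations. The *size* of the game is $s(G)=\sum_i(m_i-1)$.

Define the *payoff gaps*
$$\Delta_{i,b}(\sigma,x)=u_i(b,\sigma_{-i},x)-u_i(0,\sigma_{-i},x),\qquad b\in A_i .$$
Let $\zeta$ be the softmax function. An *equilibrium* at $x$ is a profile with
$$\sigma_i=\zeta\big(\Delta_i(\sigma,x)\big)\qquad\text{for all } i. \tag{1}$$
This is the entropy-regularized equilibrium of [1], with payoffs measured in units of the entropy weight. At least one exists, by Brouwer's theorem.

The game has *linear types* if $u_i(a,x)=v_i(a)-\theta_{i,a_i}^\top x$. Its *slopes* are the $s(G)$ vectors $\theta_{i,b}-\theta_{i,0}$ with $b\neq0$. LAGs are the case $v_i(a)=\sum_{j\ne i}w_{ij}\mathbf 1[a_i=a_j]$.

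**Observations.** Two games *agree at $x$* if they have equilibria $\sigma,\sigma'$ at $x$ with $\varphi(\sigma,x)=\varphi'(\sigma',x)$. This allows any deterministic equilibrium selection in either game. It does not cover lotteries over equilibria.

Two games are *isomorphic* if a renaming of players and actions makes their payoff gaps and outcome rules identical. Isomorphic games agree at every context, so isomorphism is the most that we can hope to establish.

**Assumptions.** Player $j$ *influences* player $i$ if $\Delta_i$ depends on $\sigma_j$. It influences the outcome if $\varphi$ depends on $\sigma_j$. The game is *visible* if every player has a directed path of influence to the outcome.

A *branch* is a real analytic map $x\mapsto\sigma(x)$ from an open ball of contexts to equilibria. Its *logits* are the $s(G)$ functions $h_{i,b}=\log(\sigma_{i,b}/\sigma_{i,0})$ with $b\ne0$. The game is *non-resonant* if no nontrivial rational combination of the logits is constant on any branch.

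## 3 Identifiability of the games

Our main result places no assumption on the competing game in part (a), and only a bound on its size in the first case of part (b).

**Theorem 1 (One statistic determines the game).** *Let $G$ be visible and non-resonant. Let $G'$ be any game that agrees with $G$ on a set of contexts of positive Lebesgue measure. Then:*

*(a) $s(G')\ge s(G)$.*

*(b) If $s(G')=s(G)$, or if $G'$ is also visible and non-resonant, then $G'$ is isomorphic to $G$.*

Non-resonance can be checked without solving the game.

**Proposition 2 (Non-resonance is generic).** *The following games are non-resonant.*

*(a) Every game with linear types whose slopes are linearly independent over $\mathbb Q$, whatever the interactions $v_i$.*

*(b) Every game with scalar context $\lambda$ and payoffs $\lambda v_i(a)$, if the $s(G)$ payoff gaps of $v$ against uniform play are linearly independent over $\mathbb Q$.*

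*(c) For any polynomial payoffs $u$ and almost every $(\beta,\theta)$, the game with payoffs $u_i(a,x)+\beta_{i,a_i}+\theta_{i,a_i}^\top x$.*

The condition in (a) holds whenever the slopes are linearly independent over $\mathbb R$. It also holds for almost all slopes when $d=1$. Case (b) is the logit correspondence of McKelvey and Palfrey [8], with rationality parameter $\lambda$. Almost every payoff table satisfies (b) and has every player influencing player 1. We therefore obtain the following.

**Corollary 3 (One logit curve determines a normal-form game).** *Fix any action sets. For almost every payoff table, the following holds. The probability that player 1 takes action 1 in a logit equilibrium, known for all $\lambda$ in some interval, determines the game up to isomorphism. Uniqueness holds among all games of no larger size, and among all visible non-resonant games of any size.*

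Thus one curve on an arbitrarily short interval encodes the payoff gaps of every player at every action profile. Theorem 1 also bears on the view in [1] that aggregation protects the privacy of a player's neighbors. One coordinate of a player's aggregate is itself an outcome rule. In a LAG with rationally independent slopes, its exact values on an open set of contexts determine the entire game upstream of that aggregate.

Neither assumption can be dropped. If a player has no path to the outcome, its payoffs can be changed without affecting the statistic. For resonance, take three non-interacting binary players with gaps $x$, $\sqrt2x$ and $(1+\sqrt2)x$. The profiles $(1,1,0)$ and $(0,0,1)$ are then always equally likely. Add a fourth player, whose action is the outcome, with gap
$$x+\gamma\,(\sigma_{1,1}\sigma_{2,1}\sigma_{3,0}-\sigma_{1,0}\sigma_{2,0}\sigma_{3,1}).$$
For $\gamma>0$ these games are visible and pairwise non-isomorphic, and they all have the same equilibrium.

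## 4 Game dynamics with an unknown number of rounds

We now turn to the dynamics used for training in [1]. For a game with linear types, and known constants $\alpha>0$ and $\nu\in\mathbb R$, let
$$\sigma_i^0=\zeta\big((\theta_{i,b}^\top x)_{b\in A_i}\big),\qquad \sigma_i^{t+1}=\zeta\big(\nu\sigma_i^t+\alpha\,\Delta_i(\sigma^t,x)\big). \tag{2}$$
The choices $\nu=0$ and $\nu=1$ give the best response and gradient updates of [1]. The statistic after $k\geq1$ rounds is $\varphi(\sigma^k,x)$. We write $k=\infty$ for equilibrium play (1). We do not assume that (2) converges.

**Theorem 4 (Identifiability after $k$ rounds).** *Let $G$ and $G'$ have linear types and be played for $k,k'\in\{1,2,\dots,\infty\}$ rounds. Suppose that in each game:*

*(a) the slopes are linearly independent over $\mathbb Q$;*

*(b) every player is influenced by some other player;*

*(c) every player has a path to the outcome with at most as many edges as there are rounds.*

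*If the two statistics agree on a set of contexts of positive measure, then $k=k'$ and the games are isomorphic.*

For LAGs, this recovers the weights and the latent types together, up to renaming, for any number of actions. Condition (c) is necessary, since a player who is farther away never has a payoff response transmitted to the outcome. The theorem also shows that, under these conditions, finite deliberation never exactly imitates equilibrium play.

## 5 Identifiability from a decision boundary

A predictor often reports only whether a bill is more likely to pass than to fail. Its predictions then reveal a single level set of the statistic. We subtract the level from the rule, and define the *boundary* of $G$ as the set of contexts at which some equilibrium has $\varphi(\sigma)=0$. We assume:

- **(B1)** The game has linear types and $n,d\ge2$. Any two linearly independent rational coefficient vectors give combinations of the slopes that are linearly independent in $\mathbb R^d$.
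- **(B2)** The rule $\varphi$ does not depend on $x$ and is nonzero at every profile. It is not a product $f(a_I)g(a_J)$ for any partition of the players into nonempty sets $I,J$.
- **(B3)** Every player influences some other player.

Condition (B1) holds for almost all slopes, and for all slopes that are independent over $\mathbb R$.

Condition (B2) holds for $\varphi=\chi-c$, where $0<c<1$ and $\chi$ is a monotone $\{0,1\}$-valued rule that depends on every player. Indeed, suppose $\varphi=fg$. One factor, say $g$, takes both signs. Monotonicity then makes $f$ both nondecreasing and nonincreasing, so $\chi$ ignores the players in $I$.

**Theorem 5 (A piece of the boundary determines the game).** *Let $G$ and $G'$ satisfy (B1)–(B3). Suppose their boundaries contain a common piece of a $C^1$ hypersurface. Then, after renaming players and actions, their payoff gaps are identical and $\varphi'$ is a constant multiple of $\varphi$.*

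With two features, a short arc of contexts on which a vote is a toss-up determines the number of voters, the voting rule, and all their payoff gaps. The levels in the two games need not be equal. Identification therefore survives any unknown strictly increasing distortion of the observed probability.

## 6 Parameter estimation

Let $(G_\eta)_{\eta\in\mathbb R^p}$ be games with fixed action sets, whose payoffs and outcome rules are polynomial in $(\eta,x)$.

**Theorem 6 (Finite data).** *Let $G=G_{\eta^*}$ be visible and non-resonant.*

*(a) For almost every choice of $p+1$ contexts, every $G_\eta$ that agrees with $G$ at all of them is isomorphic to $G$.*

*(b) Let $\mathcal H\ni\eta^*$ and $\mathcal X\subset\mathbb R^d$ be compact. Suppose $G_\eta$ has a unique equilibrium at $x$ for all $(\eta,x)\in\mathcal H\times\mathcal X$. Draw contexts independently from a density on $\mathcal X$. For each, draw one profile $a$ from the equilibrium of $G$ and record only $\varphi(a,x)$. Then, almost surely, every limit point of the least squares estimates over $\mathcal H$ defines a game isomorphic to $G$.*

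When $\varphi$ is binary, part (b) uses one bit per context. The counting argument for part (a) follows Sontag [15]; see [16] for tanh networks. Both parts are qualitative, and we make no claim about how the precision or the number of samples grows with the size of the game.

# Supplementary Material

## A From equilibria to formal identities

We begin with an outline. Agreement between two games gives an identity between analytic functions. In this section we show that the identity remains true when the context and the exponentials of the logits are replaced by independent variables. In Section B we compare denominators and match the players that appear on the two sides. Matched players have equal logits, which gives new identities, and so the matching spreads backward along paths of influence.

We use two published results.

**Analytic selection [17, 18].** Call a set *definable* if it is described by a first-order formula in $+,\cdot,<,\exp$ and real constants. A definable set is a finite union of connected analytic manifolds, and its dimension is the largest of their dimensions. Projection does not increase dimension. If a definable set projects into $\mathbb R^p$ with fibers of dimension at most $e$, then it has dimension at most $p+e$.

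Suppose a definable set $Z\subset\mathbb R^d\times\mathbb R^l$ has a projection to $\mathbb R^d$ of dimension at least $e$. Then $Z$ contains the graph of an analytic map on a connected analytic manifold $S\subset\mathbb R^d$ of dimension $e$. We may take $e=d$, with $S$ a ball, if the projection has positive measure. We may take $e=d-1$ if it contains a piece of a $C^1$ hypersurface.

**Ax's theorem [12].** Let $f_1,\dots,f_l$ be analytic germs that are linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_l,e^{f_1},\dots,e^{f_l})\ \ge\ l+\operatorname{rank}(\partial f),$$
where $\partial f$ is the Jacobian matrix.

**Notation.** Fix a connected analytic manifold $S\subset\mathbb R^d$. A *unit* $u$ is an analytic map $\sigma_u$ from $S$ to the interior of a simplex with at least two vertices. Its logits are $h_{u,b}=\log(\sigma_{u,b}/\sigma_{u,0})$. A finite collection of units is *closed* if every logit is a polynomial in $x$ and the $\sigma_u$. The players of one or two games along equilibria form a closed collection. So do their copies in all rounds of (2).

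For a closed collection, choose a maximal set of logits that are independent over $\mathbb Q$ modulo constants. Dividing them by a common integer gives functions $y_1,\dots,y_r$ such that
$$h_{u,b}=c_{u,b}+L_{u,b}^\top y,\qquad c_{u,b}\in\mathbb R,\quad L_{u,b}\in\mathbb Z^r .$$
Let $R=\mathbb C[X_1,\dots,X_d,t_1^{\pm1},\dots,t_r^{\pm1}]$. This is a unique factorization domain, and its invertible elements are the terms $\kappa t^\mu$ with $\kappa\neq0$. Put
$$E_{u,b}=e^{c_{u,b}}t^{L_{u,b}},\qquad P_u=\sum_bE_{u,b},\qquad \hat\sigma_{u,b}=E_{u,b}/P_u ,$$
so that $E_{u,0}=1$. The substitution $X=x$, $t=e^y$ sends $\hat\sigma_u$ to $\sigma_u$. Let $\mathfrak p\subset R$ be its kernel. This ideal is prime, because the analytic functions on $S$ form a domain.

**Lemma T1 (Lifting).** *The ideal $\mathfrak p$ has height at most $d-\dim S$. In particular, if $S$ is a ball, then every polynomial identity $Q(\sigma(x),x)=0$ on $S$ lifts to the formal identity $Q(\hat\sigma,X)=0$.*

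*Proof.* Let $e=\dim S$. After reordering, $x_1,\dots,x_e$ are local coordinates at some point of $S$. Choose nonzero reals $\gamma_1,\dots,\gamma_e$ so that
$$y_1,\dots,y_r,\ \gamma_1x_1,\dots,\gamma_ex_e$$
are independent over $\mathbb Q$ modulo constants. This is possible because each successive choice excludes only countably many values. These functions have a Jacobian of rank $e$. By Ax's theorem, they and their exponentials generate a field of transcendence degree at least $r+2e$.

The collection is closed, so every $y_j$ lies in $K=\mathbb C(x,e^y)$. The field above is therefore contained in $K(e^{\gamma_1x_1},\dots,e^{\gamma_ex_e})$. Hence $\operatorname{trdeg}K\ge r+e$.

Now $K$ is the fraction field of $R/\mathfrak p$, and $R$ has dimension $d+r$. So $\mathfrak p$ has height at most $d-e$. If $e=d$, then $\mathfrak p=0$, and clearing denominators gives the last claim. ∎

Consider any family of units in the collection. A rational combination $q^\top h$ of their logits equals a constant $\kappa_q$ exactly when $\sum q_{u,b}L_{u,b}=0$. Let $\Lambda$ be the space of these $q$. As $t$ ranges over positive vectors, the logits of $\hat\sigma$ range over the affine space
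$$\{h:\ q^\top h=\kappa_q\ \text{ for all } q\in\Lambda\}. \tag{3}$$
We call the family *free* if $\Lambda=0$, that is, if its vectors $L_{u,b}$ with $b\ne0$ are linearly independent. For a free family, $\hat\sigma$ ranges over all completely mixed profiles.

*Proof of Proposition 2.* Take a branch and $q\in\Lambda$. By Lemma T1,
$$q^\top\Delta(\hat\sigma,X)=\kappa_q. \tag{4}$$

(a) The coefficient of $X$ in (4) shows that the corresponding combination of the slopes vanishes. Hence $q=0$.

(b) Here (4) reads $X\,q^\top\Delta^v(\hat\sigma)=\kappa_q$, where $\Delta^v$ denotes the gaps of $v$. So $\kappa_q=0$ and $q^\top\Delta^v(\hat\sigma)=0$ for every $q\in\Lambda$. The space (3) then contains $h=0$, which is uniform play. Evaluating there gives $q=0$.

(c) We may normalize $\beta_{i,0}=0$ and $\theta_{i,0}=0$. Fix a rational subspace $\Lambda\ne0$, with real span $\Lambda_{\mathbb R}$, and suppose some branch has this space of relations. The space (3) meets $\Lambda_{\mathbb R}$ in one point $h^*$. Let $\sigma^*$ be the profile with logits $h^*$, and let $\Delta^u$ denote the gaps of $u$.

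Evaluate (4) and its derivative in $X_1$ at $\hat\sigma=\sigma^*$ and $X=0$. For all $q\in\Lambda$ we get
$$q^\top\beta=q^\top\big(h^*-\Delta^u(\sigma^*,0)\big),\qquad q^\top\theta^{(1)}=-q^\top\partial_{x_1}\Delta^u(\sigma^*,0),$$
where $\theta^{(1)}$ collects the first coordinates of the $\theta_{i,b}$. So the projection of $(\beta,\theta^{(1)})$ to $\Lambda_{\mathbb R}\times\Lambda_{\mathbb R}$ lies in a fixed smooth image of $\Lambda_{\mathbb R}$. That image is a null set, and there are only countably many $\Lambda$. ∎

## B Matching the players

Let $V_u$ be the span of the vectors $L_{u,b}$. Two units are *twins* if their strategies are equal after a bijection of actions. Equality on $S$ and formal equality are equivalent here, since both say that the pairs $(c,L)$ agree after renaming. A unit has at most one twin in a free family, and the bijection of actions is then unique.

The *Newton polytope* of a nonzero element of $R$ is the convex hull of its exponents in $t$. The Newton polytope of a product is the Minkowski sum of those of the factors.

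For a family $B$ and a function $\psi$ on its profiles, write
$$N_{B,\psi}=\sum_a\psi(a)\prod_{u\in B}E_{u,a_u}.$$

**Lemma M1 (Products of simplices).** *Let $B,B'$ be free, let $\psi,\psi'$ be nowhere zero, and suppose $N_{B,\psi}=\kappa t^\mu N_{B',\psi'}$. Then the units and actions of $B'$ can be renamed so that $L'_{u,b}=L_{u,b}$ for all $u,b$, and*
$$\psi(a)=\kappa'\,\psi'(a)\exp\sum_u(c'_{u,a_u}-c_{u,a_u})$$
*for a constant $\kappa'$. If $\psi\equiv\psi'\equiv1$, then corresponding units are twins.*

*Proof.* By freeness, the exponents $\sum_uL_{u,a_u}$ are distinct and form the vertices of a product of simplices. Two vertices are adjacent exactly when their profiles differ in one unit. The same holds for $B'$, and the two polytopes are translates of each other.

Rename the actions of $B'$ so that the two zero profiles correspond. Changing a reference action multiplies $N_{B',\psi'}$ by an invertible element, and after this step the translation is zero. The neighbors of the origin are the $L_{u,b}$ with $b\neq0$. Two of them are adjacent exactly when they belong to the same unit. This matches the units and their actions.

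Comparing coefficients gives the formula. If $\psi\equiv\psi'\equiv1$, the zero profile gives $\kappa'=1$, and its neighbors give $c'=c$. ∎

We call $\Phi(\sigma_B,X)$ *multi-affine* if it is affine in the strategy of each unit, with coefficients polynomial in $X$. Payoff gaps and outcome rules are multi-affine.

**Lemma M2 (Matching).** *Let $B$ be a free family and $B'$ any family. Suppose $\Phi,\Phi'$ are multi-affine and $\Phi(\hat\sigma_B,X)=\Phi'(\hat\sigma_{B'},X)$.*

*(a) If $\Phi$ depends on $u$, then $V_u\subset\sum_{v\in B'}V_v$.*

*(b) Suppose $B'$ is also free. Then the units on which $\Phi$ depends are in bijection with those on which $\Phi'$ depends. Corresponding units are twins, and $\Phi=\Phi'$ after this renaming.*

*Proof.* Remove from $B$ the units on which $\Phi$ does not depend. Then $\Phi(\hat\sigma_B,X)=M/D$, where
$$M=\sum_a\Phi(a,X)\prod_{u\in B}E_{u,a_u},\qquad D=\prod_{u\in B}P_u .$$
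We claim that $M$ and $D$ are coprime.

Suppose an irreducible factor of some $P_u$ divides $M$. Then $M$ vanishes on a nonempty open piece of the hypersurface $P_u=0$ in $\mathbb C^d\times(\mathbb C^*)^r$. By freeness, the $X_j$ and the $E_{w,b}$ with $w\in B$ and $b\ne0$ are part of a system of local coordinates. Write $M=\sum_bM_bE_{u,b}$, where each $M_b$ is a polynomial in $X$ and the coordinates of the other units.

Fix those other coordinates anywhere in a suitable open set. The linear form $\sum_bM_bE_{u,b}$ then vanishes on a nonempty open subset of $\{E_{u,0}=1,\ \sum_bE_{u,b}=0\}$. Such a subset spans the hyperplane of vectors with zero sum. Hence the $M_b$ are all equal on an open set, and so they are equal as polynomials. This says that $\Phi$ does not depend on $u$, a contradiction.

The right side of the identity has denominator $D'=\prod_{v\in B'}P_v$. By the claim, $D$ divides $D'$. So the Newton polytope of $D'$ contains a translate of that of each $P_u$, which proves (a).

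For (b), also remove from $B'$ the units on which $\Phi'$ does not depend. Now $D$ and $D'$ divide each other, so $D=\kappa t^\mu D'$. Since $D=N_{B,1}$ and $D'=N_{B',1}$, Lemma M1 pairs the units as twins. Finally, $\hat\sigma_B$ ranges over all completely mixed profiles, so $\Phi=\Phi'$. ∎

## C Identifiability at equilibrium and after $k$ rounds

*Proof of Theorem 1.* The set of triples $(x,\sigma,\sigma')$ that witness agreement is definable. Analytic selection gives branches $\sigma,\sigma'$ on a common ball with
$$\varphi(\sigma(x),x)=\varphi'(\sigma'(x),x). \tag{5}$$
The players of both games form a closed collection, so all polynomial identities between them lift. The players of $G$ form a free family.

(a) Let $V'$ be the sum of the spaces $V_v$ over the players of $G'$. By (5) and Lemma M2(a), $V_i\subset V'$ for every player $i$ of $G$ who influences the outcome.

Suppose $V_i\subset V'$. All the vectors $L$ are integral, so each logit of $i$ is a rational combination of the logits of $G'$ plus a constant. By (1), on the ball,
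$$\Delta_{i,b}(\sigma,x)=q^\top\Delta'(\sigma',x)+\kappa$$
for some rational $q$ and some constant $\kappa$. Lift this identity and apply Lemma M2(a). We obtain $V_j\subset V'$ for every $j$ who influences $i$.

By visibility and induction, $V_i\subset V'$ for all $i$. Therefore
$$s(G)=\dim\sum_iV_i\ \le\ \dim V'\ \le\ s(G'). \tag{6}$$

(b) In both cases the players of $G'$ form a free family. In the first case this follows from equality in (6), and in the second it is assumed. By (5) and Lemma M2(b), the players who influence the two outcomes are paired as twins, and $\varphi=\varphi'$ under this pairing.

Suppose $i$ has a twin $i'$, with action bijection $\pi$. Equality of their strategies gives, on the ball,
$$\Delta_{i,b}(\sigma,x)=\Delta'_{i',\pi b}(\sigma',x)-\Delta'_{i',\pi0}(\sigma',x)\qquad\text{for all } b .$$
Lift these identities and apply Lemma M2(b). The players who influence $i$ and $i'$ are paired as twins, and the gaps of $i$ and $i'$ are identical under the pairing. Twins and their action bijections are unique, so all these pairings are consistent.

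By visibility, every player of $G$ has a twin. We thus have an injection of the players of $G$ into those of $G'$ that preserves gaps and the outcome rule. If the sizes are equal, it is onto by counting. If $G'$ is visible, it is onto by the same argument with the games exchanged. ∎

*Proof of Theorem 4.* If $k=k'=\infty$, apply Theorem 1 and Proposition 2(a). Otherwise, choose a ball on which all strategies are analytic and the statistics agree.

A game with finitely many rounds contributes a unit $(i,t)$ for each player and round. We call the units of one round a *layer*. The logits in a layer $t\ge1$ are multi-affine in the previous layer, and those in layer 0 depend only on $x$. A game at equilibrium contributes one layer, which serves as its own previous layer. The whole collection is closed.

Every layer is free. To see this, lift a rational relation among its logits. The coefficient of $X$ is a nonzero multiple of the corresponding combination of slopes, so the relation is trivial by (a).

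The *parents* of a unit are the units of the previous layer on which its logits depend. Units in layer 0 have none. By (b), every other unit has at least one. Lemma M2(b) pairs the units that influence the two outcomes as twins, and matches the outcome rules. Applied to the logits of two twins, it pairs their parents as twins and matches their update rules.

Start from a unit that influences the outcome, and repeatedly pass to a parent. The resulting chain and its chain of twins run out of parents at the same step. Hence $k=k'<\infty$, and all the twins we have found lie in equal layers.

Suppose $(i,t)$ and $(i',t)$ are such twins, with action bijection $\pi$. The coefficient of $X$ in the lifted identity between their logits gives
$$\theta_{i,b}-\theta_{i,0}=\theta'_{i',\pi b}-\theta'_{i',\pi0}\qquad\text{for all } b.$$
By (a), these equations determine $i'$ and $\pi$ from $i$, and $i$ from $i'$. So one renaming of players and actions describes the twins in every layer.

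By (c), every player of either game occurs among the matched units in some layer $t\ge1$. The renaming is therefore a bijection, and it matches all the update rules in (2). Subtracting the term $\nu\sigma_i^t$ and dividing by $\alpha$ shows that it matches the payoff gaps. ∎

## D Identifiability from the boundary

On a hypersurface, Lemma T1 allows one algebraic relation. We will show that this relation is the equation of the boundary itself. We first need an irreducibility lemma. Introduce variables $T_{i,b}$ for $b\ne0$, set $T_{i,0}=1$, and let
$$\Psi(T)=\sum_a\varphi(a)\prod_iT_{i,a_i}.$$

**Lemma B1 (Irreducibility).** *Suppose $n\ge2$ and (B2) holds. Then $\Psi$ is an irreducible Laurent polynomial. If the players form a free family $B$, then $N_{B,\varphi}$ is irreducible in $R$.*

*Proof.* The polynomial $\Psi$ has total degree one in the variables of each player. In any factorization, each player therefore appears in only one factor. A nontrivial factorization would make $\varphi$ a product, contrary to (B2). So $\Psi$ is irreducible. It is not a monomial, so it stays irreducible as a Laurent polynomial.

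Next we show that $\Psi(T^l)$ is irreducible for every $l\ge1$, where every variable is raised to the power $l$. Write $\Psi=F+T_{1,1}H$, where $F$ and $H$ do not involve $T_{1,1}$. They are coprime. The polynomial $H$ has degree at most one in each variable, so it is squarefree. It has at least two terms, because $n\geq2$ and $\varphi$ is nowhere zero.

The map $T\mapsto T^l$ is an unramified covering of the torus. Hence $F(T^l)$ and $H(T^l)$ are coprime Laurent polynomials, and $H(T^l)$ is squarefree and not invertible. View $T_{1,1}^{-l}\Psi(T^l)$ as a polynomial in $1/T_{1,1}$. It is primitive, and Eisenstein's criterion applies at any prime factor of $H(T^l)$. So $\Psi(T^l)$ is irreducible.

Finally, extend the vectors $L_{i,b}$ to a basis of $\mathbb Q^r$. For some $l$, this basis divided by $l$ generates a lattice containing $\mathbb Z^r$. In the Laurent ring of that lattice, $N_{B,\varphi}$ equals $\Psi(T^l)$ after a rescaling of the variables. A factorization into non-invertible elements of $R$ would give one in this larger ring, with $X$ adjoined. So there is none. ∎

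*Proof of Theorem 5.* Analytic selection gives a connected analytic hypersurface $S$ and analytic equilibria $\sigma,\sigma'$ on $S$ with $\varphi(\sigma)=\varphi'(\sigma')=0$. Let $B,B'$ be the two families of players. Their union is closed, so $\mathfrak p$ has height at most one. It contains $N=N_{B,\varphi}$ and $N'=N_{B',\varphi'}$.

*Step 1: both families are free on $S$.* Suppose the relation space $\Lambda$ of $B$ is nonzero. Invert the elements $P_u$, which are positive on $S$ and so lie outside $\mathfrak p$. For every nonzero $q\in\Lambda$, the element
$$g_q=q^\top\Delta(\hat\sigma,X)-\kappa_q$$
lies in $\mathfrak p$. It has degree one in $X$. Its coefficient vector is, up to sign, the combination of slopes given by $q$, which is nonzero by (B1).

We can thus solve $g_q=0$ for one coordinate of $X$, so $g_q$ generates a nonzero prime ideal. Since the height is at most one, $\mathfrak p=(g_q)$. Any other $g_{q'}$ is a multiple of $g_q$, so the two combinations of slopes are proportional. By (B1), $\dim\Lambda=1$. Moreover, $N$ is a multiple of $g_q$ that does not involve $X$. Hence $N=0$.

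Take $q$ to be a primitive integer vector. By (3), $\Psi$ vanishes at every positive $T$ with $T^q=e^{\kappa_q}$. Extending $q$ to a basis of the integer lattice shows that $T^q-e^{\kappa_q}$ divides $\Psi$. This is impossible, because $\Psi$ is irreducible and has at least four terms. So $B$ is free, and likewise $B'$.

*Step 2: the logits agree up to constants.* By Lemma B1, $N$ and $N'$ are irreducible. Hence $\mathfrak p=(N)=(N')$, and $N=\kappa t^\mu N'$. By Lemma M1, after renaming, $L'_{i,b}=L_{i,b}$ for all $i,b$. Therefore $h'_{i,b}=h_{i,b}+\delta_{i,b}$ on $S$, where $\delta=c'-c$.

*Step 3: the constants vanish.* Fix $i$ and $b$. By (1), the expression
$$\Delta'_{i,b}(\hat\sigma',X)-\Delta_{i,b}(\hat\sigma,X)-\delta_{i,b} \tag{7}$$
vanishes on $S$. Multiplying it by $\prod_{j\ne i}P_jP'_j$ gives an element of $\mathfrak p=(N)$ whose exponents all lie in $\sum_{j\ne i}V_j$. But the Newton polytope of a nonzero multiple of $N$ contains a segment parallel to $L_{i,1}$, and $L_{i,1}$ is outside that space. So (7) is formally zero.

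By Lemma M2(b), every player $j$ who influences $i$ has a twin in $B'$. Since $L'=L$ and the families are free, this twin is player $j$ of $G'$, and the action bijection is the identity. Thus $\delta_j=0$. By (B3), this applies to every $j$.

Now $\hat\sigma'=\hat\sigma$, and (7) shows that the payoff gaps are identical. The formula in Lemma M1 gives $\varphi=\kappa'\varphi'$. ∎

## E Finite data

*Proof of Theorem 6.* (a) For each $\eta$ such that $G_\eta$ is not isomorphic to $G$, let $Z_\eta$ be the set of contexts at which the two games agree. For other $\eta$, let $Z_\eta$ be empty. Isomorphism is a finite union of polynomial conditions on $\eta$, so these sets form a definable family.

All the games have the same size. By Theorem 1, each $Z_\eta$ is a null set, and so has dimension at most $d-1$. The set
$$\{(\eta,x^{(1)},\dots,x^{(p+1)}):\ x^{(j)}\in Z_\eta\ \text{ for all } j\}$$
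therefore has dimension at most $p+(p+1)(d-1)=(p+1)d-1$. Its projection to the contexts is a null set in $\mathbb R^{(p+1)d}$.

(b) Let $F_\eta(x)$ be the statistic of $G_\eta$ at its unique equilibrium. The equilibrium map has a closed graph and takes values in a compact set. Hence $F$ is continuous on $\mathcal H\times\mathcal X$.

By the uniform law of large numbers, the empirical squared loss converges almost surely, uniformly on $\mathcal H$, to
$$\text{constant}+\mathbb E\big(F_\eta(x)-F_{\eta^*}(x)\big)^2 .$$
So every limit point $\eta$ of the estimates satisfies $F_\eta=F_{\eta^*}$ on a set of positive Lebesgue measure. By Theorem 1(b), $G_\eta$ is isomorphic to $G$. ∎
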